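# Almost Every Order in Relaxed-Projection Splitting: The Sharp Stepsize Exponent Is 4/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting algorithm of Bello Cruz and Díaz Millán for monotone variational inequalities visits the operators cyclically, and this one order serves for all problems. We ask whether a typical order, drawn at random once and for all, has the same property. For stepsizes $k^{-p}$ with $1/2<p\le1$, the answer is yes exactly when $p>4/7$. In that range, almost every order gives weak convergence of the averages simultaneously for all solvable problems with operators of linear growth, in all Hilbert spaces. For $p\le4/7$, almost every order fails on some problem whose operators are bounded and whose feasible set is a ball.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $P_S$ is the projection onto a nonempty closed convex set $S$. A subset of $\mathcal H\times\mathcal H$ is monotone if $\langle u-v,x-y\rangle\ge0$ for any two of its elements $(x,u)$ and $(y,v)$. An operator is maximal monotone if its graph is a maximal set with this property.

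Fix $m\ge2$. Let $T=T_1+\dots+T_m$, where each $T_i$ is maximal monotone with domain $\mathcal H$, and let $C=\{x:c(x)\le0\}$, where $c$ is continuous and convex. We consider the problem

$$\text{find }x_*\in C\text{ and }u_*\in T(x_*)\text{ with }\langle u_*,x-x_*\rangle\ge0\text{ for all }x\in C,\tag{1}$$

and write $S_*$ for the set of such points $x_*$.

Bello Cruz and Díaz Millán [2] solve (1) by explicit steps along $T_1,\dots,T_m$ in turn, combined with projections onto halfspaces. Following Bruck [6] and the incremental subgradient method [11], they prove weak convergence of weighted averages of the iterates. The resolvent counterpart is due to Passty [13]. The authors of [2] also suggest that the cycle could be randomized.

Random selection has been studied for convex minimization [11] and for variational inequalities [9]. The closest result is that of Bianchi [3], who proves almost sure weak convergence of the averages for random resolvent steps with stepsizes in $\ell^2\setminus\ell^1$. These are martingale theorems. They say that *for each problem, almost every order works*, and the exceptional set depends on the problem. The cyclic order has a stronger property, since it can be fixed before the problem is known. This leads to our question:

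> Does almost every order work for all problems at once?

For the stepsizes $\alpha_k=k^{-p}$, with $1/2<p\le1$, we prove that **the set of orders that work for all problems has probability one if $p>4/7$, and probability zero if $p\le4/7$** (Theorems 3.5 and 3.8). For $p>4/7$, therefore, the operators, the starting point and all selections may depend on the entire order, including its future.

Arbitrary orders have been analyzed for smooth minimization [10]. In our setting, the usual pathwise argument by summation by parts reaches only $p>3/4$ for a typical order (Example 4.1). Exceptional sets that do not depend on the operator are known for random series of powers of a *linear* contraction [4, 14]. Those results combine spectral theory with bounds of Salem–Zygmund type [16]. We also use such a bound, but we have no spectral theorem.

In its place we compare a trajectory with its time shifts. This idea comes from van der Corput's inequality and from nonlinear ergodic theory [1]. For the counterexample we prescribe a trajectory and then extend it to an operator, as Genel and Lindenstrauss [8] did for nonexpansive maps. To our knowledge, the estimate in Proposition 3.4, the trajectory in Subsection 3.2 and the threshold $4/7$ are new.

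Section 2 collects three known facts. Section 3 states the algorithm and proves the two halves of the result. Section 4 compares it with balanced orders and with the case of a fixed problem.

## 2. Preliminary Results

An *order* is a sequence $(i_k)_{k\ge1}$ in $\{1,\dots,m\}$. Probabilities refer to independent, uniformly distributed $i_k$. The letter $K$ denotes a positive constant that may change from line to line. It never depends on iteration indices.

**Lemma 2.1.** *Let $C$ be nonempty. Then $S_*$ is closed and convex, and*
$$S_*=\{\bar x\in C:\langle u,x-\bar x\rangle\ge0\text{ for all }x\in C,\ u\in T(x)\}.$$
*If $C$ is bounded, then $S_*\neq\emptyset$.*

*Proof.* The sum of $T$ and the normal cone of $C$ is maximal monotone by [15], and $S_*$ is its set of zeros. This gives the first assertions. A maximal monotone operator with bounded domain is surjective; see [5, Chapter II]. ∎

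**Lemma 2.2.** *Let $B\subset\mathcal H$ be a closed ball. Every nonempty monotone subset of $\mathcal H\times B$ lies in the graph of a maximal monotone operator with domain $\mathcal H$ and range in $B$.*

*Proof.* By the Debrunner–Flor theorem, the inverse relation has a maximal monotone extension with domain in $B$; see [7] and [5, Chapter II]. That extension is surjective. ∎

A function of finitely many $i_k$ is called *quadratic* if it is a sum of functions that each depend on at most two of them.

**Lemma 2.3.**

**(a)** *If $F$ is quadratic and $q\ge2$, then $(\mathbb E|F|^q)^{1/q}\le mq\,(\mathbb EF^2)^{1/2}$.*

**(b)** *Let $\mathcal F_N$ be families of quadratic functions whose cardinality grows at most polynomially in $N$. Almost surely, $|F|\le K(\mathbb EF^2)^{1/2}\log N$ for all large $N$ and all $F\in\mathcal F_N$.*

*Proof.* Item (a) is the hypercontractive inequality for product spaces; see [12, Chapter 10]. By Markov's inequality, it gives $\mathbb P\big(|F|>3mq(\mathbb EF^2)^{1/2}\big)\le3^{-q}$. For (b), take $q$ to be a large multiple of $\log N$ and apply the Borel–Cantelli lemma. ∎

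## 3. Relaxed-Projection Splitting Along an Arbitrary Order

Fix $p\in(1/2,1]$, and put $\alpha_k=k^{-p}$ and $\sigma_k=\alpha_1+\dots+\alpha_k$. We use the feasibility procedure of [2].

> **Inner Loop.** Given $z\notin C$ and $\tau>0$, put $s^0=z$. For $j=0,1,\dots$, choose $g^j\in\partial c(s^j)$ and set
> $$H_j=\{x:c(s^j)+\langle g^j,x-s^j\rangle\le0\},\qquad H_j'=\{x:\langle x-s^j,z-s^j\rangle\le0\},$$
> and $s^{j+1}=P_{H_j\cap H_j'}(z)$. Return $(s^{j+1},H_j)$ as soon as $\operatorname{dist}(s^{j+1},C)\le\tau$.

The next method is Algorithm A of [2] with its cycle replaced by a given order. Each iteration now uses one operator.

> **Algorithm B.** Given $\theta>0$ and an order $(i_k)$.
>
> **Initialization Step.** Take $z^1\in\mathcal H$.
>
> **Iterative Step.** If $c(z^k)\le0$, put $y^k=z^k$ and $C_k=\{x:\langle g,x-z^k\rangle\le0\}$, where $g$ is a subgradient of $\max\{0,c\}$ at $z^k$. Otherwise, obtain $(y^k,C_k)$ from the Inner Loop with $z=z^k$ and $\tau=\theta\alpha_k$. Choose $u^k\in T_{i_k}(y^k)$ and set
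> $$z^{k+1}=P_{C_k}(y^k-\alpha_ku^k),\qquad x^{k+1}=\frac1{\sigma_k}\sum_{j=1}^k\alpha_jz^{j+1}.$$

We call problem (1) *admissible* if $S_*\ne\emptyset$ and the following assumptions hold.

**(H1)** $\partial c$ maps bounded sets to bounded sets.

**(H2)** There is $M$ such that $\|u\|\le M(1+\|x\|)$ for all $i$, all $x$ and all $u\in T_i(x)$.

Under (H1), the Inner Loop terminates and $C\subset H_j\cap H_j'$ for all $j$ [2, Proposition 3.1]. Consequently,

$$C\subset C_k,\qquad\operatorname{dist}(y^k,C)\le\theta\alpha_k,\qquad\|y^k-x\|\le\|z^k-x\|\quad(x\in C).\tag{2}$$

The convergence proof uses nothing else about the feasibility step. In particular, it also covers exact projections.

A *run* is any sequence that Algorithm B can produce, for any $\theta$, starting point and selections. An order is **universal** if, for every admissible problem in every Hilbert space and for every run, $(x^k)$ converges weakly to a point of $S_*$.

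We write
$$\varepsilon_{k,i}=m\mathbf 1_{\{i_k=i\}}-1,\qquad R_n=1+\max_{k\le n}\|y^k\|.$$
For each $i$, the variables $\varepsilon_{k,i}$ are independent, bounded and centered, with variance $m-1$.

### 3.1 Convergence Analysis

In this subsection the problem is admissible, and $K$ may depend on the order, the problem and the run. We first show that the feasibility corrections behave like values of one more monotone operator.

**Proposition 3.1.** *Define $q^k$ by $y^{k+1}=y^k-\alpha_k(u^k+q^k)$. For all $k$ and $l$:*

**(a)** *$\|u^k\|+\|q^k\|\le KR_k$ and $\|z^{k+1}-y^k\|\le KR_k\alpha_k$.*

**(b)** *$\langle q^k,y^k-y^l\rangle\ge-KR_k^2(\alpha_k+\alpha_l)$.*

*Proof.* Put $\tilde y=y^k-\alpha_ku^k$. By (2),

$$\|y^{k+1}-x\|\le\|z^{k+1}-x\|\le\|\tilde y-x\|\qquad(x\in C).\tag{3}$$

Taking $x=P_C(\tilde y)$ shows that $y^{k+1}$ and $z^{k+1}$ lie within $2\operatorname{dist}(\tilde y,C)\le2(\theta+\|u^k\|)\alpha_k$ of $\tilde y$. Together with (H2), this proves (a).

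Since $y^{k+1}=\tilde y-\alpha_kq^k$, squaring (3) gives $\langle q^k,\tilde y-x\rangle\ge0$. Taking $x=P_C(y^l)$ proves (b). ∎

Convergence is governed by the correlation between the order and the iterates. For $n>N$, define
$$\mathcal E(N,n)=\max_i\left(\Big|\sum_{k=N}^{n-1}\alpha_k\varepsilon_{k,i}\Big|+\frac1{R_n}\Big\|\sum_{k=N}^{n-1}\alpha_k\varepsilon_{k,i}y^k\Big\|\right).$$
The next proposition adapts the quasi-Fejér argument of [2].

**Proposition 3.2.** *Suppose that a run satisfies, for some $\gamma>0$,*

$$\mathcal E(N,n)\le KN^{-\gamma}\qquad(N<n\le2N).\tag{4}$$

*Then $P_{S_*}(z^k)$ converges strongly to a point $x_*\in S_*$, and $x^k$ converges weakly to $x_*$.*

*Proof.* We may assume $\gamma\le2p-1$. Splitting into dyadic blocks extends (4) to all $n>N$.

Take $x\in C$ and $u=\sum_iu_i$ with $u_i\in T_i(x)$. By (3) and monotonicity,
$$\|y^{k+1}-x\|^2\le\|y^k-x\|^2+\alpha_k^2\|u^k\|^2-2\alpha_k\langle u_{i_k},y^k-x\rangle.$$
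Substitute $mu_{i_k}=u+\sum_i\varepsilon_{k,i}u_i$ and sum over $k$. By (H2) and (4),

$$\|y^n-x\|^2+\frac2m\sum_{k=N}^{n-1}\alpha_k\langle u,y^k-x\rangle\le\|y^N-x\|^2+KN^{-\gamma}(R_n^2+\|x\|^2),\tag{5}$$

where $K$ does not depend on $x$. If $x\in S_*$, choose $u$ as in (1). Then $\langle u,y^k-x\rangle\ge-\theta\alpha_k\|u\|$ by (2), so

$$\|y^n-x\|^2\le\|y^N-x\|^2+KN^{-\gamma}(R_n^2+\|x\|^2)\qquad(x\in S_*).\tag{6}$$

Fix $x\in S_*$ and $N$ with $KN^{-\gamma}\le1/4$. Since $R_n$ is nondecreasing, (6) gives
$$R_n^2\le2(1+\|x\|)^2+2\max_{k\le n}\|y^k-x\|^2\le K+\tfrac12R_n^2.$$
Hence $(y^k)$ is bounded, and $z^{k+1}-y^k\to0$.

Let $\pi^k=P_{S_*}(y^k)$. The projection inequality and (6) give
$$\|\pi^n-\pi^N\|^2\le\|y^n-\pi^N\|^2-\|y^n-\pi^n\|^2\le\|y^N-\pi^N\|^2-\|y^n-\pi^n\|^2+KN^{-\gamma}.$$
The right side is nonnegative, so $\|y^k-\pi^k\|$ converges. It follows that $(\pi^k)$ is a Cauchy sequence. Its limit $x_*$ is also the limit of $P_{S_*}(z^k)$.

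The bounded sequence $(x^{k+1})$ differs from $\sigma_k^{-1}\sum_{j\le k}\alpha_jy^j$ by a null sequence. Let $\bar x$ be one of its weak cluster points. By (2) and convexity of the distance, $\bar x\in C$. Dividing (5), with $N=1$, by $\sigma_{n-1}$ gives $\langle u,\bar x-x\rangle\le0$ in the limit. Thus $\bar x\in S_*$ by Lemma 2.1.

Now $\langle\bar x-\pi^k,y^k-\pi^k\rangle\le0$, so $\limsup_k\langle\bar x-x_*,y^k-x_*\rangle\le0$. Averaging yields $\|\bar x-x_*\|^2\le0$. ∎

It remains to establish (4) outside a single null set. We place each block of iterations on a circle.

Given $N<n\le2N$, form a circle $\mathbb T$ from consecutive arcs $I_N,\dots,I_{n-1}$ of lengths $\alpha_N,\dots,\alpha_{n-1}$ and a closing arc $I_*$ of length $12$. Let $L$ be its length, and let $|t-s|$ denote distance on $\mathbb T$. Put
$$h=N^{-p/2},\qquad V=\min\{h^{-1},L^{2/3}\},\qquad\mathcal D=\{1,\tfrac12,\tfrac14,\dots\}\cap[h,1].$$
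Then $|I_k|\le h^2$ and $12\le L\le13N^{1-p}$.

Define $e_i=\varepsilon_{k,i}$ on $I_k$ and $e_i=0$ on $I_*$. For $0<\lambda\le L$, let
$$A_\lambda F(t)=\frac1\lambda\int_{t-\lambda/2}^{t+\lambda/2}F(s)\,ds.$$
These operators are self-adjoint and commute, and $A_LF$ is the mean of $F$. For $\lambda\in\mathcal D$ and $f=A_\lambda e_i$, set
$$Q_f(t,s)=\int_0^{\lambda V}\Big(1-\frac r{\lambda V}\Big)f(t-r)f(s-r)\,dr.$$

We write $X\lesssim Y$ if, for every $\eta>0$, we have $X\le K_\eta N^\eta Y$ uniformly in $N$, $n$ and all the points, arcs, scales and frequencies involved.

**Lemma 3.3.** *Almost every order has the following properties for $1\le i\le m$.*

**(a)** *$\big|\int_Je_i\big|\lesssim h\sqrt{|J|}$ for every arc $J$.*

**(b)** *$\big|\int_{\mathbb T}e_i(t)\exp(-2\pi\mathrm ijt/L)\,dt\big|\lesssim h\sqrt L$ for every $j\in\mathbb Z$.*

**(c)** *$|Q_f(t,s)|\lesssim h^2\sqrt V$ for $f=A_\lambda e_i$, $\lambda\in\mathcal D$ and $|t-s|\ge2$.*

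*Proof.* For a deterministic function $\varphi$, independence and the Cauchy–Schwarz inequality give

$$\mathbb E\Big|\int e_i\varphi\Big|^2\le Kh^2\int|\varphi|^2.\tag{7}$$

(a): Apply (7) and Lemma 2.3(b) to the arcs that are unions of pieces of the partition. Any other arc adds at most two end pieces, each contributing at most $m\min\{h^2,|J|\}\le mh\sqrt{|J|}$.

(b): For $|j|\le N^3$, apply (7) and Lemma 2.3(b) to the real and imaginary parts. For $|j|>N^3$, integrating over each $I_k$ gives the bound $mNL/|j|\le Kh$.

(c): By (7) and Lemma 2.3(a), $\mathbb Ef(t)^4\le Kh^4/\lambda^2$. Values of $f$ at distance at least $2\lambda$ depend on disjoint sets of variables. Hence, for $|t-s|\ge2$,
$$\mathbb E\big[f(t-r)f(s-r)f(t-r')f(s-r')\big]=0$$
unless $t-r'$ or $s-r'$ is within $2\lambda$ of $t-r$. For each $r$, this confines $r'$ to a set of measure at most $8\lambda$, because $\lambda V\le L$. Therefore $\mathbb EQ_f(t,s)^2\le Kh^4V$.

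Apply Lemma 2.3(b) on an $N^{-3}$-net of $\{|t-s|\ge2\}$. This suffices, since $Q_f$ has Lipschitz constant at most $KV\le KN$. ∎

These three properties concern only the order. The next argument is deterministic.

**Proposition 3.4.** *If the order has the properties in Lemma 3.3, then every run satisfies*
$$\mathcal E(N,n)\lesssim N^{(4-7p)/4}+N^{(4-7p)/6}\qquad(N<n\le2N).$$

*Proof.* We may assume that $N$ is large. Let $y:\mathbb T\to\mathcal H$ be the continuous closed curve that is affine on each arc of the partition and goes from $y^k/R_n$ to $y^{k+1}/R_n$ on $I_k$.

Put $e_0=0$, and $\chi_i=1+e_i\ge0$ for $0\le i\le m$. On $I_k$, define $v_0=q^k/R_n$ and $v_i=u^k/(mR_n)$ for $i\ge1$. On $I_*$, define $v_0=-y'$ and $v_i=0$ for $i\ge1$. Then

$$y'=-\sum_{i=0}^m\chi_iv_i,\qquad\|y\|\le1,\qquad\|y'\|+\|v_i\|\le K.\tag{8}$$

Consider the bounded kernels
$$d_i(t,s)=\chi_i(t)\chi_i(s)\langle v_i(t)-v_i(s),y(t)-y(s)\rangle.$$
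For $t,s\notin I_*$ we have $d_i(t,s)\ge-Kh^2$. Indeed, $\|y-y^k/R_n\|\le Kh^2$ on $I_k$, so this follows from the monotonicity of $T_i$ when $i\ge1$, and from Proposition 3.1(b) when $i=0$. Thus

$$|d_i(t,s)|\le d_i(t,s)+K\big(h^2+\mathbf 1_{I_*}(t)+\mathbf 1_{I_*}(s)\big).\tag{9}$$

Integration by parts and Lemma 3.3(a) give, for a Lipschitz function $F$ and an arc $J$,

$$\Big\|\int_Je_iF\Big\|\lesssim h\sqrt{|J|}\,\Big(\sup_J\|F\|+|J|\sup_J\|F'\|\Big).\tag{10}$$

The quantity to be estimated is
$$\Delta=\max_i\big(|A_Le_i|+\|A_L(e_iy)\|\big).$$
Applying (10) on arcs of length about one gives the preliminary bound $\Delta\lesssim h$. We shall bound the kernels $d_i$ in terms of $\Delta$, and then bound $\Delta$ in terms of the kernels.

*Step 1: the kernels are small on average.* Let $A=A_\lambda$, and let $A\otimes A$ denote averaging in both variables. Then
$$\tfrac12(A\otimes A)d_i(t,t)=\Big[A\chi_i\cdot A\big(\chi_i\langle v_i,y\rangle\big)-\big\langle A(\chi_iv_i),A(\chi_iy)\big\rangle\Big](t).$$
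Write $\chi_i=1+e_i$ in the factors $A\chi_i$ and $A(\chi_iy)$, and sum over $i$. By (8), the result is
$$-A\langle y',y\rangle+\langle Ay',Ay\rangle+O\Big(\max_i\big(|Ae_i|+\|A(e_iy)\|\big)\Big).$$
The first two terms are derivatives, so they integrate to zero over $\mathbb T$.

Take $\lambda=L$ and use (9). This gives

$$\sum_i\iint|d_i|\le KL^2\kappa,\qquad\text{where }\kappa=\Delta+h^2+\frac1L.\tag{11}$$

Next take $\lambda=6$. The integral of $(A\otimes A)d_i(t,t)$ is then $\frac1{36}\iint(6-|t-s|)^+d_i(t,s)\,dt\,ds$. By (9) and (10),

$$\sum_i\iint_{|t-s|\le3}|d_i|\lesssim Lh+1.\tag{12}$$

*Step 2: localization to one scale.* Let $(\ell,\ell')$ be either $(1,L)$, or $(\ell,2\ell)$ with $\ell\in\mathcal D$ and $\ell<1$. Put $Y=(A_\ell-A_{\ell'})y$, so that $\|Y\|\le K\ell$.

For $\lambda\in\mathcal D\cup\{L\}$ we have $|A_\lambda e_i|\lesssim h/\sqrt\lambda\le\sqrt h$. Hence $A_\lambda\chi_i\ge1/2$ for large $N$, and we may define
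$$A^i_\lambda F=\frac{A_\lambda(\chi_iF)}{A_\lambda\chi_i},\qquad D^i=A^i_\ell-A^i_{\ell'}.$$
We have the identities
$$A^i_\lambda y(t)-A_\lambda y(t)=\frac{A_\lambda\big[e_i\,(y-A_\lambda y(t))\big](t)}{A_\lambda\chi_i(t)},\qquad A_\lambda^iv_i-A_\lambda(\chi_iv_i)=-A_\lambda e_i\cdot A^i_\lambda v_i.$$
The first expression is $\lesssim h\sqrt\lambda$ for $\lambda\le1$, by (10). For $\lambda=L$ its norm is at most $2\Delta\lesssim h$. The second expression is $\lesssim h/\sqrt\lambda$. Using (8), we obtain

$$\|D^iy-Y\|\lesssim h,\qquad\Big\|Y'+\sum_iD^iv_i\Big\|\lesssim\frac h{\sqrt\ell},\qquad\|D^iv_i\|\le K.\tag{13}$$

Define
$$\rho(t,s)=-\sum_i\Big(\langle D^iv_i(t),D^iy(s)\rangle+\langle D^iv_i(s),D^iy(t)\rangle\Big).$$
Since $D^i$ annihilates constants, the $i$th term of $\rho$ is obtained by applying $D^i\otimes D^i$ to $\langle v_i(t)-v_i(s),y(t)-y(s)\rangle$. Therefore
$$|\rho|\le4\sum_i\big((A_\ell+A_{\ell'})\otimes(A_\ell+A_{\ell'})\big)|d_i|.$$
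It follows that

$$\iint|\rho|\le KL^2\kappa,\qquad\iint_{|t-s|\le2}|\rho|\lesssim Lh+1.\tag{14}$$

The first bound comes from (11). For the second, use (12) on the terms in which both averaging lengths are at most one. A term containing $A_L$ is constant in one variable, so by (11) it contributes at most $KL\kappa\lesssim Lh+1$.

*Step 3: comparison with time shifts.* Fix an index $a\in\{1,\dots,m\}$ and a scale $\lambda\in\{\ell,\ell'\}\cap\mathcal D$. Let $f=A_\lambda e_a$, and write
$$F^\sharp(r)=\int_{\mathbb T}f(t-r)F(t)\,dt.$$
Averaging does not increase the moduli of Fourier coefficients. Thus Parseval's identity and Lemma 3.3(b) give

$$\|F^\sharp\|_{L^2}\lesssim h\sqrt L\,\|F\|_{L^2}\le hL\sup\|F\|.\tag{15}$$

Put $Z=Y^\sharp$. Then $Z'=(Y')^\sharp$, and so
$$\frac d{dr}\|Z(r)\|^2=\iint f(t-r)f(s-r)\rho(t,s)\,dt\,ds+E(r),$$
where
$$E=2\Big\langle\Big(Y'+\sum_iD^iv_i\Big)^\sharp,Y^\sharp\Big\rangle+2\sum_i\big\langle(D^iv_i)^\sharp,(D^iy-Y)^\sharp\big\rangle.$$
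By (13), (15) and $\|Y\|\le K\ell$, we have $\int_{\mathbb T}|E|\lesssim h^3L^2$.

Multiply the formula for the derivative by $1-r/(\lambda V)$ and integrate over $[0,\lambda V]$. This yields
$$\|Z(0)\|^2\le\frac1{\lambda V}\int_{\mathbb T}\|Z\|^2+\iint|Q_f|\,|\rho|+\int_{\mathbb T}|E|.$$
By (15), the first term is $\lesssim h^2L^2\ell^2/(\lambda V)\le h^2L^2/V$. In the second, use Lemma 3.3(c) where $|t-s|\ge2$, and use $|Q_f|\le\lambda V\sup f^2\lesssim h^2V$ elsewhere. By (14),
$$\|Z(0)\|^2\lesssim h^2L^2\Big(\frac1V+\sqrt V\kappa+\frac{Vh}L+\frac V{L^2}+h\Big).$$
Since $V\le h^{-1}$ and $V\le L^{2/3}$, every term in the bracket other than $\sqrt V\Delta$ is at most $1/V$. Also $Z(0)=\int e_aA_\lambda Y$. We have proved

$$\Big\|\int_{\mathbb T}e_a\,A_\lambda(A_\ell-A_{\ell'})y\Big\|^2\lesssim h^2L^2\Big(\frac1V+\sqrt V\Delta\Big).\tag{16}$$

*Step 4: summation over the scales.* Let $\lambda_0=\min\mathcal D\in[h,2h)$. Then
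$$y=(y-A_{\lambda_0}^2y)+\sum_{\ell\in\mathcal D,\ \ell<1}(A_\ell+A_{2\ell})(A_\ell-A_{2\ell})y+A_1(A_1-A_L)y+A_Ly.$$
Integrate this identity against $e_a$.

The first term has norm at most $Kh$ and Lipschitz constant at most $K$. Applying (10) on arcs of length about $h$ shows that it contributes $\lesssim Lh^{3/2}\le Lh/\sqrt V$. The last term contributes at most $|\int e_a|\lesssim h\sqrt L\le Lh/\sqrt V$. The remaining $O(\log N)$ terms are covered by (16). Hence
$$\Delta^2\lesssim\frac{h^2}V+h^2\sqrt V\,\Delta.$$
Since $h^2\sqrt V\le h/\sqrt V$, this quadratic inequality gives $\Delta\lesssim h/\sqrt V$. Finally,
$$\mathcal E(N,n)\le L\Delta+KLh^2\lesssim Lh^{3/2}+hL^{2/3}.$$
Substituting $h=N^{-p/2}$ and $L\le13N^{1-p}$ completes the proof. ∎

**Theorem 3.5.** *If $4/7<p\le1$, almost every order is universal. For these orders, in every run on every admissible problem, $(x^k)$ converges weakly to $\lim_kP_{S_*}(z^k)$.*

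*Proof.* Take an order with the properties in Lemma 3.3. Both exponents in Proposition 3.4 are negative, so every run satisfies (4). Apply Proposition 3.2. ∎

### 3.2 Failure of Convergence

Assume now that $1/2<p\le4/7$. Write $\varepsilon_k=\varepsilon_{k,1}$, and define times by $t_1=3$ and $t_{k+1}=t_k+\alpha_k$. Put
$$W(t)=t^{2/3}(\log t)^{3/2},\qquad W_k=W(t_k),\qquad\Theta(t)=\int_3^t\frac{ds}{W(s)},\qquad\beta_k=\sqrt{\frac{\alpha_k}{W_k}}.$$
We use $\asymp$ for equality up to constant factors. We have $\log t_k\asymp\log k$ and $\alpha_k\asymp t_k^{-p/(1-p)}$, where $1<p/(1-p)\le4/3$. Thus $\alpha_kW_k\to0$ and $\beta_k\ge K^{-1}t_k^{-1}(\log t_k)^{-3/4}$. Consequently,

$$\alpha_k+W_k^{-3/2}\log k+\frac1{t_k\log t_k}=o(\beta_k).\tag{17}$$

This is where the value $4/7$ enters.

We build a trajectory in $L^2(\mathbb R)$. Informally, it stores a stretch of the order as a row of bumps moving to the left. Each bump fades in, crosses the origin when its index is used, and fades out. The step taken at the crossing enlarges the bump, so fading out removes more energy than fading in supplied. This surplus will make the trajectory strictly monotone.

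Choose a smooth function $b$ supported in $[-1,1]$, with $\|b\|_{L^2}=1$. Choose a smooth even function $w$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $[-1,1]$ and is nonincreasing on $[0,\infty)$. Define
$$b_j(t)=b(\,\cdot+t-t_{j+1})\in L^2(\mathbb R),\qquad w_j(t)=w\big(\Theta(t)-\Theta(t_{j+1})\big),$$
$$\mu_j=\big(\Theta(t_{j+1})-\Theta(t_j)\big)^{1/2},\qquad g_{kj}=\mu_j+\alpha_j\mathbf 1_{\{j<k\}},$$
and
$$\zeta_k(t)=\sum_j\varepsilon_jg_{kj}w_j(t)b_j(t),\qquad X^k=\zeta_k(t_k),\qquad a^k=\frac{\zeta_k(t_k)-\zeta_k(t_{k+1})}{\alpha_k}.$$
The sums are locally finite. Since $w_k(t_{k+1})b_k(t_{k+1})=b$,

$$X^{k+1}=X^k-\alpha_k(a^k-\varepsilon_kb).\tag{18}$$

Let $k$ be large and $t\in[t_k,t_k+3]$. Since $W_k=o(t_k)$, only the indices in $J_k=\{j:|t_{j+1}-t_k|\le2W_k\}$ contribute to $\zeta_k(t)$. For these indices,

$$\alpha_j\asymp\alpha_k,\qquad g_{kj}\asymp\mu_j\asymp\beta_k,\qquad|w_j^{(r)}(t)|\le K/W_k\quad(1\le r\le4).\tag{19}$$

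We say that $U=\sum_{j\in J_k}\varepsilon_jU_j$ has *size $S$ at $k$* if each $U_j\in L^2(\mathbb R)$ is deterministic, is supported within distance $4$ of $t_{j+1}-t_k$, and satisfies $\|U_j\|\le S\sqrt{\alpha_j/W_k}$.

**Lemma 3.6.** *If $U$ has size $S$ at $k$ and $\tilde U$ has size $\tilde S$ at $l\ge k$, then*
$$\mathbb E\|U\|^2\le KS^2,\qquad\operatorname{Var}\langle U,\tilde U\rangle\le KS^2\tilde S^2/W_l.$$

*Proof.* The first bound follows from $\sum_{j\in J_k}\alpha_j\le KW_k$.

The variables $\varepsilon_j^2-(m-1)$ and $\varepsilon_j\varepsilon_{j'}$, for $j<j'$, are pairwise orthogonal. So the variance is at most $K\sum_{j,j'}\langle U_j,\tilde U_{j'}\rangle^2$. For fixed $j$, the supports overlap only if $t_{j'+1}$ lies in a certain interval of length $16$. The corresponding $\alpha_{j'}$ add up to at most $17$. The double sum is therefore at most $KS^2\tilde S^2W_k/(W_kW_l)$. ∎

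For $l>k$, put $\delta_{kl}=\min\{2,t_l-t_k\}$.

**Proposition 3.7.** *For almost every order, $(X^k)$ and $(a^k)$ are bounded, and*
$$\langle a^k-a^l,X^k-X^l\rangle\ge K^{-1}\delta_{kl}^2\,\beta_k$$
*for all large $k$ and all $l>k$.*

*Proof.* Write $\delta=\delta_{kl}$. Call the pair $(k,l)$ *near* if $t_l-t_k\le2$, and *far* otherwise.

*Step 1: boundedness and discretization.* For $t\in[t_k,t_k+3]$ and $0\le r\le4$, the derivative $\zeta_k^{(r)}(t)$ has size $K$ at $k$. By Lemma 3.6 and Minkowski's inequality, the quadratic function
$$\sum_{r=0}^4\int_{t_k}^{t_k+3}\|\zeta_k^{(r)}(t)\|^2\,dt$$
has mean at most $K$ and standard deviation at most $KW_k^{-1/2}$. By Lemma 2.3(b), it is almost surely bounded in $k$. The one-dimensional Sobolev inequality then gives

$$\|\zeta_k^{(r)}(t)\|\le K\qquad(0\le r\le3,\ \ t_k\le t\le t_k+3).\tag{20}$$

In particular, $(X^k)$ and $(a^k)$ are bounded.

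Let $\partial$ denote differentiation in the space variable of $L^2(\mathbb R)$. Taylor's formula gives $a^k=-\partial X^k-v^k-r^k$, where
$$v^k=\sum_j\varepsilon_jg_{kj}w_j'(t_k)b_j(t_k),\qquad r^k=\alpha_k\int_0^1(1-s)\zeta_k''(t_k+s\alpha_k)\,ds.$$

For a near pair, the function $\zeta_l-\zeta_k=\sum_{k\le j<l}\varepsilon_j\alpha_jw_jb_j$ and its first two derivatives have norm at most $K\delta$. Also $0\le\alpha_k-\alpha_l\le\alpha_k\delta$, because $\alpha_j-\alpha_{j+1}\le\alpha_j^2$. With (20), this gives
$$\|X^k-X^l\|\le K\delta,\qquad\|r^k-r^l\|\le K\alpha_k\delta.$$
For a far pair, the same bounds follow directly from (20). Since $\partial$ is skew-symmetric,

$$\langle a^k-a^l,X^k-X^l\rangle\ge F_{kl}-K\alpha_k\delta^2,\qquad\text{where }F_{kl}=-\langle v^k-v^l,X^k-X^l\rangle.\tag{21}$$

*Step 2: the mean of $F_{kl}$.* The function $\phi=-ww'$ is odd and nonnegative on $[0,\infty)$, and $\int_0^\infty\phi=1/2$. With $s_j=\Theta(t_k)-\Theta(t_{j+1})$, put
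$$\Gamma_k=-\mathbb E\langle v^k,X^k\rangle=\frac{m-1}{W_k}\sum_jg_{kj}^2\phi(s_j).$$
The points $s_j$ have spacings $\mu_j^2\asymp\beta_k^2$ near the support of $\phi$, and $s_j\ge0$ exactly when $j<k$. Comparing Riemann sums with integrals gives
$$\sum_j\mu_j^2\phi(s_j)=O(\beta_k^2),\qquad\sum_{j<k}\mu_j^2\phi(s_j)=\tfrac12+O(\beta_k^2).$$
The difference $g_{kj}^2-\mu_j^2$ is zero for $j\ge k$. For $j<k$ in $J_k$, it is at least $2\mu_j\alpha_j\asymp\mu_j^2\beta_kW_k$. Hence $\Gamma_k\ge K^{-1}\beta_k$ for large $k$.

For a far pair, $b_j(t_k)$ is orthogonal to $b_j(t_l)$ for every $j$. Thus $\mathbb EF_{kl}=\Gamma_k+\Gamma_l$.

Consider a near pair, and write $t=t_k$ and $s=t_l$. For large $k$, the derivative $w_j'$ vanishes on $[t,s]$ whenever $|t_{j+1}-t|\le10$. So $v^k$ and $v^l$ vanish on $[-3,3]$. Replacing $g_{lj}$ by $g_{kj}$ leaves $v^l$ and $\Gamma_l$ unchanged, and it changes $X^l$ only on $[-3,3]$. Therefore $F_{kl}=-\langle U,\tilde U\rangle$, where
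$$U_j=g_{kj}\big(w_j'(t)b_j(t)-w_j'(s)b_j(s)\big),\qquad\tilde U_j=g_{kj}\big(w_j(t)b_j(t)-w_j(s)b_j(s)\big).$$
By (19), these sums have sizes $K\delta/W_k$ and $K\delta$ at $k$. With $\omega=\langle b,b(\cdot+\delta)\rangle$, expansion gives
$$\frac{\langle U_j,\tilde U_j\rangle}{g_{kj}^2}=(1-\omega)\big(w_j(t)w_j'(t)+w_j(s)w_j'(s)\big)+\omega\big(w_j'(t)-w_j'(s)\big)\big(w_j(t)-w_j(s)\big).$$
Hence $\mathbb EF_{kl}=(1-\omega)(\Gamma_k+\Gamma_l)+O(\delta^2W_k^{-2})$. Moreover, $1-\omega=\frac12\|b-b(\cdot+\delta)\|^2\ge K^{-1}\delta^2$ for $0<\delta\le2$.

By (17), we conclude for both kinds of pair that

$$\mathbb EF_{kl}\ge K^{-1}\delta^2\beta_k.\tag{22}$$

*Step 3: the fluctuation of $F_{kl}$.* The sums $v^k$ and $X^k$ have sizes $K/W_k$ and $K$ at $k$. Let $\mathcal F_l$ consist of the centered versions of $\langle v^k,X^l\rangle$ and $\langle v^l,X^k\rangle$ for $k\le l$, and of $F_{kl}$ for near pairs. It has at most $3l$ elements. Apply Lemmas 3.6 and 2.3(b).

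For a near pair, the deviation of $F_{kl}$ from its mean is at most $K\delta^2W_k^{-3/2}\log l$, and $\log l\le K\log k$. For a far pair, expand $F_{kl}$ into four inner products. The deviation of $\langle v^k,X^k\rangle$ is at most $KW_k^{-3/2}\log k$. Each of the other three deviates by at most
$$KW_k^{-1}W_l^{-1/2}\log l\le KW_k^{-3/2}\log k,$$
because $W(t)^{-1/2}\log t$ is eventually decreasing.

Thus, almost surely, for all large $k$ and all $l>k$,
$$|F_{kl}-\mathbb EF_{kl}|\le K\delta^2W_k^{-3/2}\log k.$$
The proposition follows from this bound, (17), (21) and (22). ∎

The margin in Proposition 3.7 leaves room for an additional coordinate that oscillates forever.

**Theorem 3.8.** *If $1/2<p\le4/7$, almost no order is universal. More precisely, for almost every order there are an admissible problem in a separable Hilbert space and a starting point such that:*

**(a)** *$C$ is a ball, and the $T_i$ have bounded ranges and differ from one another by constant vectors;*

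**(b)** *the iterates are uniquely determined and stay in the interior of $C$;*

**(c)** *$(x^k)$ does not converge weakly.*

*Proof.* Fix an order for which Proposition 3.7 holds, and let $\mathcal H=L^2(\mathbb R)\times\mathbb R\times\mathbb R$. For an index $k_0$ and a number $B>0$ to be chosen, put
$$\xi(t)=\sin\log\log t,\qquad z^k=\Big(X^k,\ \xi(t_k),\ B\big((t_{k_0}-t_k)^+\big)^2\Big),$$
$$\hat b=(b,0,0),\qquad\hat a^k=\frac{z^k-z^{k+1}}{\alpha_k}+\varepsilon_k\hat b.$$
By (18), the first component of $\hat a^k$ is $a^k$. Both $(z^k)$ and $(\hat a^k)$ are bounded. We estimate $G_{kl}=\langle\hat a^k-\hat a^l,z^k-z^l\rangle$ for $l>k$.

The second component of $\hat a^k$ is $-\int_0^1\xi'(t_k+s\alpha_k)\,ds$, and $|\xi'(t)|+|\xi''(t)|\le K/(t\log t)$. So the second components contribute at most $K\delta_{kl}^2/(t_k\log t_k)$ in absolute value. By (17) and Proposition 3.7, we can choose $k_0$ such that
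$$G_{kl}\ge K^{-1}\delta_{kl}^2\beta_k\qquad(l>k\ge k_0).$$

The third component of $\hat a^k$ is $B(2t_{k_0}-t_k-t_{k+1})$ for $k<k_0$, and zero for $k\ge k_0$. The third components of both $\hat a^k$ and $z^k$ therefore decrease strictly until index $k_0$ and vanish from then on. For $k<k_0$ and $l>k$, they contribute at least a fixed positive multiple of $B^2$. The other contributions are bounded independently of $B$. Choose $B$ so that $G_{kl}\ge1$ for all these pairs.

Since $\delta_{kl}\ge\alpha_k$, it follows that $G_k=\inf_{l\ne k}G_{kl}>0$ for every $k$. Take $M>\sup_k\|\hat a^k\|$, and let $B_k$ be the ball with center $z^k$ and radius $G_k/(4M)$. For $x\in B_k$ and $x'\in B_l$ with $k\ne l$,
$$\langle\hat a^k-\hat a^l,x-x'\rangle\ge G_{kl}-\tfrac12(G_k+G_l)\ge0.$$
So $\bigcup_kB_k\times\{\hat a^k\}$ is monotone. By Lemma 2.2, it extends to a maximal monotone operator $T_0$ with domain $\mathcal H$ and bounded range. If $u\in T_0(z^k)$, then $\langle\hat a^k-u,x-z^k\rangle\ge0$ for all $x\in B_k$. Hence $T_0(z^k)=\{\hat a^k\}$.

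Take $R>\sup_k\|z^k\|$ and define
$$T_1=T_0-(m-1)\hat b,\qquad T_i=T_0+\hat b\quad(i\ge2),\qquad c(x)=\|x\|-R.$$
This problem is admissible by Lemma 2.1, and it satisfies (a). Since $c(z^k)<0$, the Inner Loop is not called at $z^k$, and $C_k=\mathcal H$. Also $T_{i_k}(z^k)=\{\hat a^k-\varepsilon_k\hat b\}$. By induction, Algorithm B started at $z^1$ produces exactly $(z^k)$. This proves (b).

The second component of $x^{k+1}$ is
$$\frac1{\sigma_k}\sum_{j\le k}\alpha_j\xi(t_{j+1})=\frac1{t_{k+1}-3}\int_3^{t_{k+1}}\xi(t)\,dt+o(1)=\xi(t_{k+1})+o(1).$$
The last equality follows by integration by parts, since $t\xi'(t)\to0$. This component has every point of $[-1,1]$ as a cluster point, which proves (c). ∎

## 4. Final Remarks

The threshold arises only when a typical order is required to serve all problems. The following examples show that it disappears if the order is balanced or the problem is fixed in advance.

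**Example 4.1.** Suppose that each index occurs $k/m+O(k^\nu)$ times among $i_1,\dots,i_k$, where $\nu\ge0$. By Proposition 3.1,
$$\|\alpha_ky^k-\alpha_{k+1}y^{k+1}\|\le KR_{k+1}k^{-2p}.$$
Summation by parts gives $\mathcal E(N,n)\le KN^{1+\nu-2p}$ for $N<n\le2N$. By Proposition 3.2, the order is universal when $\nu<2p-1$.

The cyclic order has $\nu=0$, as does every concatenation of permutations of $\{1,\dots,m\}$. These orders are universal for all $p\in(1/2,1]$. Thus, for $1/2<p\le4/7$, sampling without replacement always gives a universal order, while sampling with replacement almost never does.

A typical order satisfies the counting hypothesis only for $\nu>1/2$, by the law of the iterated logarithm. For such an order, this argument requires $p>3/4$.

**Example 4.2.** Fix an admissible problem with $C$ bounded, and suppose that $y^k$ is a function of $i_1,\dots,i_{k-1}$. The points $y^k$ are uniformly bounded by (2), and the sums in $\mathcal E(N,n)$ are martingales. Doob's inequality on dyadic blocks gives (4) almost surely, for every $\gamma\in(0,p-1/2)$. So Algorithm B converges almost surely for all $p\in(1/2,1]$, as is known for the resolvent scheme [3]. The problem in Theorem 3.8 must therefore depend on the order.

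The operators in Theorem 3.8 are general maximal monotone operators on an infinite-dimensional space, which is the setting of [2]. We have not determined the threshold for smaller classes, such as affine or Lipschitz operators.
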